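# On the Limits of Multitask Representation Learning in Linear MDP: Sampling Before the Representation Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Huang and Du (2021) showed that a learned $d$-dimensional representation can remove the ambient dimension $D$ from the sample complexity of a linear MDP, provided that the queries to the generative model are designed from that representation. We determine what remains possible when they are not. Suppose each of $T$ tasks with horizon $H$ is queried $N$ times by its own fully adaptive sampler, and the data are pooled afterwards. Up to logarithmic factors and the trivial cap $H$, the minimax average sub-optimality is

$$H^2\sqrt{\frac{Dm}{N}\left(\frac1H+\min\Big\{1,\frac{D^2}{N}\Big\}\right)},\qquad m=\min\Big\{D,\ d+\frac{Dd}{T}\Big\}.$$

This holds at every sample size and needs no task diversity. If the exact representation is revealed after sampling, an $\varepsilon$-optimal policy costs

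$$\tilde\Theta\left(\frac{DdH^3}{\varepsilon^2}+\min\Big\{\frac{DdH^4}{\varepsilon^2},\ \frac{D^{3/2}d^{1/2}H^2}{\varepsilon}\Big\}\right)$$

queries, against $\tilde\Theta(d^2H^3/\varepsilon^2)$ if it is revealed before. In high dimension, the rate $\kappa dH^4/\varepsilon^2$ of Lu, Huang and Du with $\kappa=D$ is therefore unimprovable in all four parameters, even by adaptive sampling.

## 1 Introduction

Multitask representation learning helps reinforcement learning in two ways. A low-dimensional representation leaves fewer parameters to fit, and it tells the agent where to collect data. The second benefit is lost when tasks are sampled at separate sites, or when a simulator is used before the related tasks are available.

Lu, Huang and Du [1] drew attention to this distinction. With enough source data, their bound for a new task is $\tilde O(H^2\sqrt{\kappa d/n})$. Here $n$ counts samples per level, and $\kappa$, the *Least-Activated-Feature-Abundance* (LAFA), is the inverse smallest eigenvalue of the feature covariance under the sampling distribution. They aim for $\kappa=O(d)$ by building that distribution from the learned representation, and note that other distributions can have $\kappa=\Omega(D)$.

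Their evidence for this loss is an upper bound and an experiment. One might expect to avoid it, since a sampler can adapt to the responses of its own task. One might also expect their factor $H^4$ to be loose, since variance-aware sampling achieves $H^3$ in a single linear MDP [11]. We therefore ask:

<p align="center"><b>How much can a shared representation help if the samplers do not know it?</b></p>

### 1.1 Our Contributions

- We prove a lower bound for all adaptive samplers that see only their own task. The factor $Dd$ is necessary even if the exact representation is supplied afterwards. When $D/d\ge H^4/\varepsilon^2$, so is the factor $H^4$.
- We give a matching algorithm for all $N,T,H,D$ and $d\ge4$. It has no burn-in and needs no diversity, and its samplers do not use $d$.
- We identify an intermediate regime in which the error decays as $1/N$. For long horizons and constant relative accuracy, a representation supplied after sampling saves only a factor $\sqrt{D/d}$ over learning from scratch. Supplied before sampling, it saves $(D/d)^2$.
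- We extend both bounds to finite classes $\Phi$ of nonlinear representations, where the cost can be exponential in $\log|\Phi|$.

## 2 Related Work

In supervised learning, Du et al. [2] and Tripuraneni et al. [3] established the benefit of a shared linear representation, which has about $Dd+Td$ parameters in total. Yang et al. [4] and Hu et al. [5] studied bandit and RL versions. The upper bounds of [5] contain a per-task term of the type $Dd$. Their bandit lower bound, which allows communication between tasks, matches only when there are at most about $D$ tasks. Agarwal et al. [6] studied transfer in low-rank MDPs, and Duong et al. [7] studied lifelong bandits without diversity. Both use the learned representation to collect later data.

For one linear MDP [8] with known features and effective horizon $H$, Weisz et al. [10] proved the lower bound $\Omega(d^2H^3/\varepsilon^2)$. Taupin et al. [12] obtained $\tilde O(d^2H^4/\varepsilon^2)$ with a fixed design. Kitamura et al. [11] reached $H^3$ for $\varepsilon\le1/H$ by adapting the design to estimated variances. These three results concern discounted MDPs. A factor-$H$ separation between offline and generative access under function approximation appears in [13], and Maiti et al. [14] study the value of adaptivity in linear bandits. Our extra factor of $H$ arises although access is both generative and adaptive. To our knowledge, neither this lower bound nor the full rate was known.

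We use several existing ideas. Two-state MDPs with hypercube actions appear in [10, 15]. Bounding adaptively chosen correlations by mutual information follows Russo and Zou [16], and our product argument follows Nisan, Rudich and Saks [17]. The algorithm uses the Kiefer–Wolfowitz theorem [18], experimental design over policies as in [19], and the total variance technique [9]. The slow variation of optimal values across levels was exploited in [20].

## 3 Problem Setup

### 3.1 Notations

We write $c,C$ for positive universal constants, and $a\lesssim b$ for $a\le Cb$. Put $L=\log(2DHNT)$. The notation $\tilde\Theta$ hides polylogarithmic factors. For two sign vectors, $\operatorname{dist}(a,v)$ is the fraction of coordinates in which they differ.

### 3.2 Linear MDP

The state and action spaces are finite, of arbitrary size. We write $x=(s,a)$. A known encoding $\xi(x)\in\mathbb R^D$ defines the function space $\mathcal F=\{x\mapsto\xi(x)^\top\theta\}$.

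A *model* $M=(r,P)$ is a time-homogeneous MDP of horizon $H$ with $r\in[0,1]$, such that $r$ and every $P(s'\mid\cdot)$ belong to $\mathcal F$. Models *share the representation* $\phi=B^\top\xi$, where $B\in\mathbb R^{D\times d}$, if all these functions lie in $\operatorname{span}(\phi)$, the span of the coordinates of $\phi$.

Write $Pg(x)=\mathbb E_{s'\sim P(\cdot\mid x)}g(s')$. Policies may be randomized and may depend on the level. The sub-optimality of a policy is

$$\operatorname{gap}(M,\pi)=\max_s\big(V_1^\star(s)-V_1^\pi(s)\big).$$

Let $U_j^M$ be the optimal value with $j$ steps remaining. Thus $U_0=0$, $Q_j=r+PU_{j-1}$ and $U_j(s)=\max_aQ_j(s,a)$. The Bellman operator is monotone and commutes with adding constants, so

$$0\le U_{j+1}-U_j\le1,\qquad PU_j(s,a)\le U_j(s)+1.\tag{1}$$

### 3.3 Multitask Learning Procedure

An **isolated learner** consists of $T$ samplers and a planner. Sampler $t$ makes $N$ queries in total to task $M_t$. Each query may depend on that sampler's past observations and on a random seed common to all samplers. The planner then receives all the data and outputs policies $\pi_1,\dots,\pi_T$. The risk is

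$$\mathbb E\,\frac1T\sum_{t=1}^T\operatorname{gap}(M_t,\pi_t).$$

Let $\mathcal R(N,T)$ be the minimax risk over tasks sharing a $d$-dimensional representation, for the worst known triple $(\mathcal S,\mathcal A,\xi)$. Let $\mathcal R_{\rm late}(N)$ be the same quantity for one task when the planner, but not the sampler, is given $\phi$. Algorithm 1 of [1] samples in isolation. Algorithm 2 of [1] falls in the late setting whenever its sampling distribution ignores the source data.

Our learner uses three definitions. Let $\mathcal C$ be a set of models, and let $\mathcal W$ be the set of powers of two in $[1,H]$.

**Window norms.** For $w\in\mathcal W$, let $\operatorname{Occ}_w(\mathcal C)$ contain every distribution $\frac1w\sum_{i=1}^w\operatorname{law}(x_i)$ obtained by running some policy from some state in some model of $\mathcal C$. Put

$$\|f\|_{w,\mathcal C}=\sup_{\mu\in\operatorname{Occ}_w(\mathcal C)}\mathbb E_\mu|f|.$$

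For $w=1$ this is the sup norm.

**Test functions.** The class $\mathcal G(\mathcal C)$ contains $W=U_j^{M'}-U_i^{M'}$ and $W^2/(j-i)$, for all $M'\in\mathcal C$ and $0\le i<j\le H$. Both functions take values in $[0,j-i]$, and we call $j-i$ their *width*.

**Batches.** A *probe* is a pair $(\mu,\sigma)$ with $\mu\in\operatorname{Occ}_w(\mathcal C)$ and $\sigma:\mathcal S\times\mathcal A\to\{\pm1\}$. It defines the functional $\ell(f)=\mathbb E_\mu[\sigma f]$, and $\|f\|_{w,\mathcal C}=\sup_\ell\ell(f)$. By Technical Lemma D.1, there is a distribution on probes such that

$$\|f\|_{w,\mathcal C}^2\le2D\,\mathbb E\,\ell(f)^2\qquad\text{for all }f\in\mathcal F.\tag{2}$$

A *$(\mathcal C,w)$-batch* consists of $n$ independent repetitions of the following experiment: draw a probe, draw $x\sim\mu$, and query $x$ to obtain a reward and next state $(R,s')$. For a function $Y(x,R,s')$, define

$$\hat S(f',Y)=\frac1n\sum_{\text{batch}}\ell(f')\,\sigma(x)\,Y(x,R,s').$$

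Call $f'\in\mathcal F$ *admissible* for the batch if $\mathbb E\,\ell(f')^2\le1$ and $\|f'\|_\infty\le n$.

Set $n=\lfloor N/((2+\log_2N)|\mathcal W|)\rfloor$ and $\gamma_*=C_1D^2L/n$, where $C_1$ is a large constant. If $n=0$, the learner outputs arbitrary policies.

> **Algorithm 1: Sampler for One Task**
>
> 1. Let $\mathcal C$ be the set of all models, and set $\gamma=1$.
> 2. While $\gamma\ge\gamma_*$:
>    - Draw a $(\mathcal C,w)$-batch for each $w\in\mathcal W$.
>    - Keep those $M'\in\mathcal C$ that satisfy $\big|\hat S\big(f',\,g(s')-P'g(x)\big)\big|\le\dfrac{H(1/w+\gamma)}{16\sqrt{2D}}$ for all $w$, all admissible $f'$ and all $g\in\mathcal G(\mathcal C)$.
>    - Replace $\mathcal C$ by the kept models, and halve $\gamma$.
> 3. Draw one final $(\mathcal C,w)$-batch for each $w$. Send these batches and $\mathcal C$ to the planner.

The loop runs at most $1+\log_2N$ times, so the sampler makes at most $N$ queries.

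For a model $M'$, let $\mathcal Y_w(M')$ consist of the residual $R-r'(x)$ and the residuals $W(s')-P'W(x)$, where $W=U_j^{M'}-U_i^{M'}$ and $0\le i\le j\le\min\{i+w,H\}$.

> **Algorithm 2: Planner**
>
> 1. A candidate is a tuple $(M'_t)_{t\le T}$ with $M_t'\in\mathcal C_t$ that shares an allowed representation.
> 2. Its loss is the supremum of $\frac1T\sum_t\hat S_{t,w}(f_t',Y_t)$ on the final batches. The supremum is over $w\in\mathcal W$, residuals $Y_t\in\mathcal Y_w(M_t')$, pairs $\phi',\phi''$ of allowed representations, and admissible $f_t'\in\operatorname{span}(\phi')+\operatorname{span}(\phi'')$.
> 3. Choose a candidate $(\hat M_t)$ whose loss is within $1/n$ of the infimum, and output its optimal policies. If there is no candidate, output arbitrary policies.

The allowed representations are all maps $B^\top\xi$ in the setting of $\mathcal R(N,T)$. In the late setting, only the revealed one is allowed.

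## 4 Assumptions

**Generative model assumption.** A query at $x$ returns $R\in[0,1]$ with mean $r(x)$, together with $s'\sim P(\cdot\mid x)$, independently of the past.

**Shared representation assumption.** The tasks share an allowed representation.

We assume nothing else. Two further assumptions of [1] deserve comment.

First, [1] requires that $\|\xi\|\le1$ and that every standard basis vector encodes some state-action pair. Our lower bounds persist under this requirement when $D\ge48$. Indeed, every finite subset of $\mathbb R^{D_0}$ has a list of at most $12D_0$ members that expresses each member with a coefficient vector of norm at most one [21]. Build the hard instance with $D_0=\lfloor D/12\rfloor$ and use these coefficients as the encoding, duplicating actions to obtain all $D$ basis vectors.

Second, we do not impose the regularity and diversity condition of [1, Assumption 5.2]. Our upper bound does not need it. No assumption on source tasks can affect the late lower bound, where the planner already has $\phi$. We do not claim that our hard families satisfy that condition.

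## 5 Linear Representation Function Analysis

Define

$$\Psi(N,m)=H^2\sqrt{\frac{Dm}{N}\left(\frac1H+\min\Big\{1,\frac{D^2}N\Big\}\right)}.$$

**Theorem 1** (main theorem for linear representations). *Let $H\ge2$, $4\le d\le D$ and $N,T\ge1$. With $m=\min\{D,d+Dd/T\}$,*

$$c\min\big\{H,\ L^{-C}\,\Psi(N,m)\big\}\ \le\ \mathcal R(N,T)\ \le\ \min\big\{H,\ L^{C}\,\Psi(N,m)\big\}.$$

*The same bounds hold for $\mathcal R_{\rm late}(N)$ with $m=d$. The lower bounds use two states and known deterministic rewards. Algorithms 1 and 2 attain the upper bounds.*

The proof is in the appendix. Solving $\Psi\le\varepsilon$ gives the sample complexities. Knowing the representation before sampling is the case $D=d$, and never receiving it is the case $T=1$, $m=D$.

**Corollary 1.** *For $0<\varepsilon\le cH$, the number of queries needed for expected sub-optimality $\varepsilon$ on one task is, up to polylogarithmic factors, as follows.*

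| Representation is given | Regime | Queries |
|---|---|---|
| before sampling | all | $d^2H^3/\varepsilon^2$ |
| after sampling | $D/d\le H^2/\varepsilon^2$ | $DdH^3/\varepsilon^2$ |
| after sampling | $H^2/\varepsilon^2\le D/d\le H^4/\varepsilon^2$ | $D^{3/2}d^{1/2}H^2/\varepsilon$ |
| after sampling | $D/d\ge H^4/\varepsilon^2$ | $DdH^4/\varepsilon^2$ |
| never | all | $D^2H^3/\varepsilon^2$ |

**What this says about $\kappa$.** For $N\le D^2$, the late rate is $H^2\sqrt{Dd/N}$. This is the expression of [1] at $\kappa=D$, with $N$ now counting all queries rather than those of one level. Algorithm 1 skips its loop in this range, so a non-adaptive design is optimal. Adapting to the task's own responses cannot replace adapting to the representation.

**Why the horizon matters.** The representation identifies the queries that activate each feature, which is what $\kappa$ measures. It also helps to locate the queries whose next-state value has low variance. Without it, the sampler must search for these in dimension $D$, and $N$ queries reduce the variance only to about $H+H^2\min\{1,D^2/N\}$. At $\varepsilon=cH$ and $H\ge\sqrt{D/d}$, the costs of receiving the representation before, after and never are $d^2H$, $D^{3/2}d^{1/2}H$ and $D^2H$.

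## 6 General Representation Function Analysis

Now let the allowed representations form a known finite class $\Phi$ of arbitrary maps $\mathcal S\times\mathcal A\to\mathbb R^d$. Let $\mathcal F$ be the span of all their coordinates, and suppose $\dim\mathcal F\le D$.

**Theorem 2** (main theorem for general representations). *Let $H\ge2$ and $4\le d\le D$. For $K\ge0$, put $m_K=\min\{D,\ d+\min\{K,Dd\}/T\}$.*

1. *If $\log|\Phi|\le K$, Algorithms 1 and 2 have risk at most $L^C\Psi(N,m_K)$.*
2. *If $K\ge D\log(2d)$, there is a class with $\log|\Phi|\le K$ on which every isolated learner has worst-case risk at least $c\min\{H,L^{-C}\Psi(N,m_K)\}$.*
3. *There is a class with $|\Phi|\le D$ on which every isolated learner has worst-case risk at least $c\min\{H,\sqrt{DH^3/N}\}$, even if the planner is given $\phi$.*

By part 3, the factor $D$ cannot be replaced by any polynomial in $d$ and $\log|\Phi|$, however many tasks there are.

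## 7 Conclusion

We determined the minimax rate of multitask representation learning in linear MDPs when data are pooled only after sampling. It confirms the view of [1] that the representation should guide data collection, and shows that the loss from ignoring it involves the horizon as well as the dimension. The result is statistical. Our algorithm is not computationally efficient, and the main hard instances have exponentially many actions. We leave open the exact rate for small action sets and for classes with $\log|\Phi|\ll D$.

# Appendix

## A Proof Sketch

The lower bound hides two things in the representation.

- A sign vector $u$ determines which actions have low variance. No sampler finds it.
- A random partition ties the coordinates of each task's parameter into about $d$ groups. Each parameter, taken alone, is uniform and independent of the partition, so no sampler can align its queries with the groups.

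The upper bound has two stages. Each sampler first eliminates models until all surviving occupancy measures have small variance. The planner then pays for only about $m$ parameters per task. A dyadic decomposition of the value functions lets the same data serve all levels.

## B Lower Bound Analysis

All hard instances have two states, *alive* with reward 1 and *dead* with reward 0. The dead state is absorbing. An action $\alpha$ at the alive state leads to the dead state with probability

$$p(\alpha)=\gamma\,q(\alpha)+\frac1{8H}+\frac\Delta H\,e(\alpha).\tag{3}$$

Here $\gamma\le1/4$ and $\Delta\le1/8$, the functions $q,e$ take values in $[0,1]$, and some action has $q=e=0$. Thus $p\le1/2$. Queries at the dead state carry no information, so we may assume there are none. We repeatedly use

$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\frac{2(p-p')^2}{\nu}\qquad\text{for }p,p'\in[\nu,1/2].\tag{4}$$

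For the main construction, put

$$k=\lfloor(D-2)/2\rfloor\ge D/5,\qquad J=\lceil\log_2(100T)\rceil,\qquad k'=\lfloor k/J\rfloor.$$

An action is $\alpha=(b_1,\dots,b_J,a)$, with $b_j\in\{\pm1\}^{k'}$ and $a\in\{\pm1\}^k$. The encodings are $(1,0,\alpha)$ at the alive state and $(0,1,0)$ at the dead state, padded with zeros to length $D$. Task $t$ has

$$q(\alpha)=\frac1J\sum_{j=1}^J\operatorname{dist}(b_j,u_j),\qquad e(\alpha)=\operatorname{dist}(a,v_t).$$

Both are affine in $\alpha$. The vector $u=(u_1,\dots,u_J)$ is uniform, common to all tasks, and independent of the other parameters.

If $k'\ge64\log(2N)$, set $\gamma=\min\{1/4,\ k'^2/(1024N)\}$. Otherwise set $\gamma=0$ and $q=0$, and omit the $b_j$.

### B.1 Basic Lemmas

**Lemma B.1** (From policies to actions). *Given $\pi$, draw a level $h$ with probability proportional to $H-h$, and then draw $\hat\alpha\sim\pi_h(\text{alive})$. In every instance of the form (3),*

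$$\operatorname{gap}(M,\pi)\ge\frac{\Delta H}8\,\mathbb E\,e(\hat\alpha).$$

*Proof.* Setting $\gamma=0$ preserves the optimal value and can only increase the value of $\pi$, so assume $\gamma=0$. Every policy is then alive at every level with probability at least $3/4$. Also, $V^\star_{h+1}(\text{alive})\ge\frac78(H-h)$. The performance difference identity gives

$$\operatorname{gap}(M,\pi)\ge\frac34\cdot\frac78\cdot\frac\Delta H\sum_{h=1}^H(H-h)\,\mathbb E_{\alpha\sim\pi_h(\text{alive})}\,e(\alpha).$$

Finally, $\sum_h(H-h)\ge H^2/4$. ∎

**Lemma B.2** (Low-variance actions stay hidden). *Suppose $\gamma>0$. With probability at least $0.99$, no sampler queries an action with $q<1/(4J)$.*

*Proof.* First consider a game on one block. A player makes $N$ queries $b$ and receives bits of law $\mathrm{Ber}(2\gamma\operatorname{dist}(b,u_j))$. The player wins if some query has $\operatorname{dist}(b,u_j)<1/4$.

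Replace $\operatorname{dist}$ by $\max\{\operatorname{dist},1/4\}$ in the responses. This does not change the winning probability, because the two games agree until the first winning query. By (4), flipping one coordinate of $u_j$ now gives a KL divergence between transcripts of at most

$$N\cdot\frac{2(2\gamma/k')^2}{\gamma/2}=\frac{16N\gamma}{k'^2}\le\frac1{64}.$$

A winning query has $\langle b,u_j\rangle>k'/2$. By Technical Lemma D.2 and Markov's inequality, the winning probability is at most

$$16\left(\frac1{64}+\frac{\log(2N)}{k'}\right)\le\frac12.$$

Next, let a player play all $J$ games at once, receiving one independent bit from each at every step. Given the history, the $u_j$ are independent, and the posterior of $u_j$ depends only on the history of block $j$.

Let $Z_j$ be the largest conditional probability of winning block $j$ that any continuation can achieve from that history. For any next query, the conditional mean of the next $Z_j$ is at most the current one. The next values are conditionally independent, so $\prod_jZ_j$ is a supermartingale. It starts at no more than $2^{-J}$ and ends at the conditional probability of having won every block. Hence all blocks are won with probability at most $2^{-J}$.

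Such a player, told $v_t$, can simulate sampler $t$. With probability $1/2$ it returns the bit of a uniformly chosen block. Otherwise it returns a fresh bit of mean $2(1/(8H)+\Delta e(\alpha)/H)$. A query with $q<1/(4J)$ wins every block. The union bound $T2^{-J}\le0.01$ finishes the proof. ∎

Define the **modified experiment** by answering queries with $q$ replaced by $\max\{q,1/(4J)\}$. By Lemma B.2, it can be coupled to agree with the true experiment with probability at least $0.99$. All its response probabilities are at least

$$\nu=\frac1{8H}+\frac\gamma{4J}.$$

For a parameter $m_0$ specified in each of the next two lemmas, take

$$\Delta^2=\min\Big\{\frac1{64},\ \frac{H^2\nu\,k\,m_0}{100N}\Big\}.\tag{5}$$

We use the following standard two-point bound. Suppose an involution preserves the prior and the planner's side information, and flips $v_{t,i}$. Suppose also that the KL divergence between the two laws of the data is at most $1/2$ on average over the prior. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Every estimate of $v_{t,i}$ therefore errs with probability at least $1/4$.

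**Lemma B.3** (Task-specific parameters). *Let $m_0=\min\{d-3,k\}$. Draw independently and uniformly a map $\chi:[k]\to[m_0]$, a mask $z\in\{\pm1\}^k$, and vectors $y_t\in\{\pm1\}^{m_0}$. Set*

$$v_{t,i}=z_i\,y_{t,\chi(i)}.$$

*The tasks share a representation determined by $(u,\chi,z)$. In the modified experiment, every estimate of any $v_{t,i}$ errs with probability at least $1/4$, even if the planner is given $(u,\chi,z)$.*

*Proof.* The representation consists of the two state indicators, the function $q$, and the $m_0$ functions $\sum_{i:\chi(i)=g}z_ia_i$ for $g\in[m_0]$. The last $m_0+1$ functions are set to zero at the dead state. The dimension is $m_0+3\le d$.

Fix $t$, and condition on $u$ and the seed. Because of the mask, $v_t$ is uniform and independent of $\chi$. Because the sampler is isolated, its transcript $O_t$ depends on the remaining parameters only through $v_t$. Thus $\chi$ is independent of $(v_t,O_t)$.

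By (4) and (5), flipping one coordinate of $v_t$ gives a KL divergence between laws of $O_t$ of at most

$$\frac{2N\Delta^2}{H^2k^2\nu}\le\frac{m_0}{50k}.$$

Technical Lemma D.2 then shows that the component $a$ of each query satisfies

$$\mathbb E\langle a,v_t\rangle^2\le4k\Big(\frac{m_0}{50}+\log2\Big)\le8km_0.$$

Now fix $i$ and flip $y_{t,\chi(i)}$. This leaves the representation and the other tasks unchanged. It flips $v_t$ on the group $G=\chi^{-1}(\chi(i))$, which changes the response probability by

$$\frac{\Delta}{Hk}\sum_{j\in G}a_jv_{t,j}.$$

Given $(v_t,O_t)$, each $j\ne i$ belongs to $G$ independently with probability $1/m_0$. The sum therefore has conditional mean $(1-1/m_0)a_iv_{t,i}+\langle a,v_t\rangle/m_0$ and conditional variance at most $k/m_0$. Consequently,

$$\mathbb E\Big(\sum_{j\in G}a_jv_{t,j}\Big)^2\le2+\frac{16k}{m_0}+\frac{k}{m_0}\le\frac{19k}{m_0}.$$

By the chain rule, the average KL divergence is at most

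$$\frac{2N\Delta^2}{H^2k^2\nu}\cdot\frac{19k}{m_0}\le\frac{38}{100}.$$

The two-point bound applies. ∎

**Lemma B.4** (Shared parameters). *Let $1\le\tau\le\min\{T,d-3\}$ and $m_0=k\tau/T$. Divide the tasks as evenly as possible into $\tau$ types, and give each type an independent uniform $v\in\{\pm1\}^k$. The tasks share a representation of dimension at most $d$. In the modified experiment, every estimate of any $v_{t,i}$ errs with probability at least $1/4$.*

*Proof.* The representation consists of the two indicators, $q$, and the $\tau$ functions $\langle a,v\rangle$. Flipping one coordinate of one type affects at most $2T/\tau$ tasks. The KL divergence is at most

$$\frac{2T}{\tau}\cdot\frac{2N\Delta^2}{H^2k^2\nu}\le\frac4{100}.$$

The two-point bound applies. ∎

### B.2 Proof of the Lower Bounds in Theorem 1

Use the action $\hat\alpha$ of Lemma B.1 to estimate $v_t$. Under either prior, each coordinate is wrong with probability at least $0.24$ in the true experiment. The risk is therefore at least

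$$0.03\,\Delta H\ \gtrsim\ \min\Big\{H,\ H^2\sqrt{\nu Dm_0/N}\Big\}.\tag{6}$$

Lemma B.3 gives $m_0\gtrsim d$, and it applies to the late setting too. Lemma B.4 with $\tau=\min\{T,d-3\}$ gives $m_0\gtrsim\min\{D,Dd/T\}$. The larger of these is at least $cm$.

If $k'\ge64\log(2N)$, then $\nu\gtrsim1/H+J^{-3}\min\{1,D^2/N\}$, and (6) is the claimed bound.

Otherwise $D\lesssim L^2$ and $\nu=1/(8H)$. If $N\le H$, then (6) is already at least $cH$. If $N>H$, then $D^2/N\le D^2/H$, so

$$\Psi(N,m)\lesssim D\cdot H^2\sqrt{\nu Dm/N}.$$

The claim again follows from (6). ∎

### B.3 Proof of the Lower Bounds in Theorem 2

For part 2, Lemma B.3 uses at most $(2d)^D$ representations, and Lemma B.4 uses at most $2^{D\tau}$. Repeat the preceding proof with $\tau=\min\{T,d-3,\lfloor K/D\rfloor\}$.

For part 3, take $k=D-2$, actions $(i,a)\in[k]\times\{\pm1\}$, and $\gamma=0$. Draw a common $i^*\in[k]$ and independent signs $v_t$ uniformly. Set

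$$e(i,a)=\frac{1-v_t\,a\,\mathbf 1[i=i^*]}2,\qquad\Delta^2=\min\Big\{\frac1{64},\frac{kH}{32N}\Big\}.$$

There are $k$ representations, each consisting of the two indicators and $a\mathbf 1[i=i^*]$. Together they span dimension $D$.

In the reference experiment $e\equiv1/2$, sampler $t$ queries index $i^*$ at most $N/k$ times on average over $i^*$. By (4), the average KL divergence from the reference to either value of $v_t$ is at most $4N\Delta^2/(kH)\le1/8$. The two values of $v_t$ are thus at average total variation distance at most $1/2$.

Even given $i^*$, the planner chooses $a\ne v_t$ with probability at least $1/4$, and then $e\ge1/2$. Lemma B.1 gives risk at least $\Delta H/64$. ∎

## C Upper Bound Analysis

Put $\Gamma_w=H(1/w+\gamma)\ge1$. Call a set $\mathcal C$ of models **$\gamma$-narrow** if

$$\|(P'-P'')g\|_{w,\mathcal C}\le\Gamma_w\qquad\text{for all }M',M''\in\mathcal C,\ g\in\mathcal G(\mathcal C),\ w\in\mathcal W.$$

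Every set of models is $1$-narrow.

### C.1 Basic Lemmas

**Lemma C.1** (Variance in a window). *Let $\mathcal C$ be $\gamma$-narrow. Let $M,M'\in\mathcal C$, let $g\in\mathcal G(\mathcal C)$ have width $\varrho$, and let $\mu\in\operatorname{Occ}_w(\mathcal C)$. Then*

$$\mathbb E_{x\sim\mu,\ s'\sim P(\cdot\mid x)}\big(g(s')-P'g(x)\big)^2\le81\varrho\,\Gamma_w.$$

*Proof.* Let $\mu$ be generated by $M^\circ\in\mathcal C$. Let $g$ be $W$ or $W^2/\varrho$, where $W=U_j-U_i$ comes from $M''\in\mathcal C$.

For $U\in\{U_i,U_j\}$, put $\delta(x)=U(s)-P''U(x)$. Telescoping along the $w$ steps gives

$$\mathbb E_\mu[U(s)-P^\circ U(x)]\le H/w.$$

The function $U$ is zero or belongs to $\mathcal G(\mathcal C)$, so narrowness gives $\mathbb E_\mu\delta\le2\Gamma_w$. By (1), $\delta\ge-1$, and hence $\mathbb E_\mu|\delta|\le2\Gamma_w+2\le4\Gamma_w$. Apply this to $U_i$ and $U_j$, and use narrowness once more:

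$$\mathbb E_\mu|W(s)-PW(x)|\le9\Gamma_w.$$

Now decompose the conditional variance as

$$\operatorname{Var}_P(W)(x)=(P-P^\circ)W^2(x)+\big[P^\circ W^2(x)-W(s)^2\big]+\big[W(s)^2-(PW(x))^2\big].$$

Under $\mu$, the first term has mean at most $\varrho\Gamma_w$ by narrowness. The second has mean at most $\varrho^2/w\le\varrho\Gamma_w$ by telescoping. The third has mean at most $2\varrho\cdot9\Gamma_w$. The total is $20\varrho\Gamma_w$.

The map $y\mapsto y^2/\varrho$ is 2-Lipschitz on $[0,\varrho]$, so $\mathbb E_\mu\operatorname{Var}_P(g)\le80\varrho\Gamma_w$ for both choices of $g$. The squared bias adds at most $\varrho\,\mathbb E_\mu|(P-P')g|\le\varrho\Gamma_w$. ∎

**Lemma C.2** (Properties of a batch). *Consider a $(\mathcal C,w)$-batch. Suppose $|Y|\le H$ and $f(x)=\mathbb E[Y\mid x]$ belongs to $\mathcal F$.*

1. *For admissible $f'$, each summand of $\hat S(f',Y)$ is bounded by $H\sqrt{2D}$. Its second moment is at most $\sup_{\mu\in\operatorname{Occ}_w(\mathcal C)}\mathbb E_\mu Y^2$.*
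2. *Some admissible multiple $f'$ of $f$ satisfies $\|f\|_{w,\mathcal C}\le\sqrt{2D}\,\big(\mathbb E\hat S(f',Y)+H/n\big)$.*

*Proof.* By (2), $|\ell(f')|\le\sqrt{2D}$. For the second moment, condition on the probe and use $\mathbb E\,\ell(f')^2\le1$.

For part 2, put $\lambda=(\mathbb E\,\ell(f)^2)^{1/2}$ and $f'=f/\max\{\lambda,H/n\}$. This function is admissible, and

$$\mathbb E\hat S(f',Y)=\mathbb E\,\ell(f')\ell(f)\ge\lambda-H/n.$$

Now apply (2). ∎

**Lemma C.3** (Sampler guarantee). *With probability at least $1-1/(2NT)$, the final set of Algorithm 1 contains the true model and is $\gamma$-narrow for some $\gamma\le\min\{1,\gamma_*\}$.*

*Proof.* Suppose a round starts with a $\gamma$-narrow set $\mathcal C$ containing the true model $M$. Condition on the past.

Each tested statistic is determined by a width, the choice between $W$ and its scaled square, and the four functions $f',Q_i,Q_j,P'g\in\mathcal F$, where $Q_0=0$. These functions are bounded by $n+H$. The summand is Lipschitz in them in sup norm, with a constant polynomial in $n$ and $H$. By Technical Lemma D.4, the class of summands has a $1/n$-net of log-size $O(DL)$.

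Lemmas C.1 and C.2 and Technical Lemma D.3 now bound all deviations $|\hat S-\mathbb E\hat S|$ by

$$C\left(\sqrt{\frac{H\Gamma_wDL}{n}}+\frac{HD^{3/2}L}{n}\right).$$

The constant can be chosen so that the total failure probability over rounds and windows is at most $1/(2NT)$.

During the loop, $\Gamma_w\ge H\gamma\ge C_1HD^2L/n$. For large $C_1$, both this deviation and $H/n$ are therefore at most the threshold $\Gamma_w/(16\sqrt{2D})$.

The statistics of $M$ have mean zero, so $M$ survives. For any survivor $M'$, part 2 of Lemma C.2 gives

$$\|(P-P')g\|_{w,\mathcal C}\le\frac3{16}\Gamma_w.$$

Any two survivors thus differ by at most $\Gamma_w/2\le H(1/w+\gamma/2)$. Shrinking $\mathcal C$ can only shrink the norms and the test class, so the new set is $\gamma/2$-narrow. The lemma follows by induction. ∎

**Lemma C.4** (From window errors to sub-optimality). *Let the true model $M$ belong to $\mathcal C$, and let $\hat\pi$ be optimal for a model $\hat M$. Put*

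$$\epsilon_w=\max_{Y\in\mathcal Y_w(\hat M)}\big\|\mathbb E[Y\mid x=\cdot\,]\big\|_{w,\mathcal C}.$$

*Then $\operatorname{gap}(M,\hat\pi)\le6H\sum_{w\in\mathcal W}\epsilon_w$.*

*Proof.* Let $f_h=r-\hat r+(P-\hat P)\hat U_{H-h}$. For any policy $\pi$, telescoping gives

$$V_1^\pi(s)-\hat U_H(s)=\mathbb E_\pi\sum_{h=1}^H\Big[f_h(x_h)+\hat Q_{H-h+1}(x_h)-\hat U_{H-h+1}(s_h)\Big].$$

The difference $\hat Q-\hat U$ is nonpositive, and it vanishes under $\hat\pi$. Hence

$$\operatorname{gap}(M,\hat\pi)\le2\sup_{\pi,s}\mathbb E_\pi\sum_h|f_h(x_h)|.$$

The reward error contributes at most $H\epsilon_1$ to the sum. For $0\le j<H$, put $j_w=w\lfloor j/w\rfloor$. Then

$$\hat U_j=\sum_{w\in\mathcal W}\big(\hat U_{j_w}-\hat U_{j_{2w}}\big),\qquad j_w-j_{2w}\in\{0,w\}.$$

For a fixed $w$, the levels split into at most $2H/w$ runs of length at most $w$, on each of which the $w$-th term is a single function. Conditioning on the first state of a run shows that the run contributes at most $w\epsilon_w$. Each scale therefore contributes at most $2H\epsilon_w$. ∎

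### C.2 Proof of the Upper Bounds in Theorems 1 and 2

Let $m$ denote the value in the relevant statement. The late setting corresponds to a class with one member. If $n\le DmL$, the trivial bound $H$ suffices, so assume otherwise.

Condition on the elimination phases, and assume that Lemma C.3 holds for all tasks. The true tuple is then a candidate. For each $w$, the $nT$ final observations are independent.

Every transition residual in $\mathcal Y_w(M_t')$ has width at most $w$, and the reward residual is bounded by one. By Lemmas C.1 and C.2, every summand in the loss has second moment at most

$$81w\Gamma_w\le81(H+H^2\gamma),\qquad\gamma\le\min\{1,\gamma_*\}.$$

A pooled statistic is determined by the residual types and at most $4T$ bounded functions, as in Lemma C.3. All these functions lie in the sum of the spans of three allowed representations. By Technical Lemma D.4, the class has a $1/(nT)$-net of log-size $O(TmL)$. By Technical Lemma D.3, with probability at least $1-1/(2N)$, every pooled statistic is within

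$$\eta=C\left(\sqrt{\frac{(H+H^2\gamma)\,mL}{n}}+\frac{H\sqrt D\,mL}{n}\right)$$

of its mean.

The true tuple has residuals of conditional mean zero, so its loss is at most $\eta$. Every pooled statistic of the chosen tuple therefore has mean at most $2\eta+1/n$.

Fix $w$, and for each $t$ choose the residual attaining $\epsilon_{t,w}$ in Lemma C.4. The conditional means of these residuals all lie in $\operatorname{span}(\phi)+\operatorname{span}(\hat\phi)$, where $\hat\phi$ is the representation of the chosen tuple. The multiples supplied by Lemma C.2 are thus jointly permitted in the loss. This gives

$$\frac1T\sum_t\epsilon_{t,w}\le\sqrt{2D}\left(2\eta+\frac{1+H}{n}\right)\lesssim\sqrt D\,\eta.$$

By Lemma C.4,

$$\frac1T\sum_t\operatorname{gap}(M_t,\hat\pi_t)\lesssim H^2\log(2H)\left(\sqrt{\frac{DmL}{n}\Big(\frac1H+\min\Big\{1,\frac{D^2L}{n}\Big\}\Big)}+\frac{DmL}{n}\right).$$

Since $DmL/n\le\min\{1,D^2L/n\}$, the square root dominates the last term. Also $n\gtrsim N/L^2$, so the right side is at most $L^C\Psi(N,m)$. The failure events have total probability at most $1/N$, and add at most $H/N\le\Psi(N,m)$ to the risk. ∎

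## D Technical Lemmas

**Technical Lemma D.1** (Optimal design). *Let $\mathcal L$ be a nonempty bounded set of linear functionals on a space of dimension at most $D$. Some finitely supported distribution on $\mathcal L$ satisfies $\sup_{\ell\in\mathcal L}\ell(f)^2\le2D\,\mathbb E\,\ell(f)^2$ for all $f$.*

*Proof.* For finite $\mathcal L$, the Kiefer–Wolfowitz theorem [18], applied in the span of $\mathcal L$, gives this with $D$ in place of $2D$. In general, apply it to a finite subset whose symmetric convex hull contains $\mathcal L/\sqrt2$. A sufficiently fine net that contains a basis of the span is such a subset. ∎

**Technical Lemma D.2** (Information and correlation). *Let $v$ be uniform on $\{\pm1\}^k$, and let $O$ have law $\mathbb P_v$ given $v$. Suppose $\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})\le\beta$ whenever $v$ and $v'$ differ in one coordinate. Then any sign vectors $a_1,\dots,a_n$ determined by $O$ satisfy*

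$$\mathbb E\max_j\langle a_j,v\rangle^2\le4k\big(k\beta+\log(2n)\big).$$

*Proof.* Independence of the coordinates and convexity of KL give

$$I(v;O)\le\sum_iI(v_i;O\mid v_{-i})\le k\beta.$$

For a fixed sign vector $a$, sub-Gaussianity gives $\mathbb E\exp(\langle a,v\rangle^2/(4k))\le\sqrt2$. Apply the Donsker–Varadhan inequality to $\max_j\langle a_j,v\rangle^2/(4k)$, comparing the joint law of $(v,O)$ with the product of its marginals. ∎

**Technical Lemma D.3** (Uniform Bernstein bound). *Let $\omega_1,\dots,\omega_q$ be independent. Consider a class of tuples $(\psi_1,\dots,\psi_q)$ with $|\psi_i|\le b$ and $\mathbb E\psi_i(\omega_i)^2\le V$, where $b\ge1$. Suppose the class has a sup-norm $1/q$-net of log-size $\mathcal N$. With probability at least $1-\delta$, every tuple satisfies*

$$\Big|\frac1q\sum_i\big(\psi_i(\omega_i)-\mathbb E\psi_i(\omega_i)\big)\Big|\lesssim\sqrt{\frac{V(\mathcal N+\log(2/\delta))}{q}}+\frac{b(\mathcal N+\log(2/\delta))}{q}.$$

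*Proof.* Move the net inside the class, which at most doubles its radius. Apply Bernstein's inequality to each member and take a union bound. Approximation adds at most $4/q$. ∎

**Technical Lemma D.4** (Covering numbers). *Consider $q$-tuples of functions in $\mathcal F$ bounded by $b$. Let $0<\zeta\le b$ and $\Lambda=\log(2Db/\zeta)$. The logarithm of the sup-norm $\zeta$-covering number is:*

1. *$O(qD\Lambda)$ with no further restriction;*
2. *$O(d(D+q)\Lambda)$ if each tuple spans dimension at most $3d$;*
3. *$O(\log|\Phi|+qd\Lambda)$ if each tuple lies in the sum of the spans of three members of $\Phi$.*

*Proof.* A ball of radius $b$ in a $k$-dimensional normed space has a $\zeta$-net of size at most $(3b/\zeta)^k$. This proves part 1. It also proves part 3, after choosing the three members of $\Phi$.

For part 2, choose from the tuple a basis of its span with maximal determinant. By Cramer's rule, every member has coefficients in $[-1,1]$ in this basis. Cover the at most $3d$ basis functions at scale $\zeta/(6d)$, and the at most $3dq$ coefficients at scale $\zeta/(6db)$. ∎
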